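# Global optimality in the biclustering of functionals via penalized fusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized fusion clusters the samples and covariates of an array of curves simultaneously. Fang, Chen, Ma and Zhang (2022) showed that the oracle estimator is a local minimizer of the resulting nonconvex objective. We determine when it is the global minimizer. Our main results assume fixed numbers of clusters, comparable numbers of samples and covariates, and identically distributed data within each bicluster. The normalized minimum then converges to the minimum of an explicit function on a finite set of configurations. With probability tending to one, the oracle estimator is the unique global minimizer if the true configuration uniquely minimizes this function, and is not a global minimizer if another configuration does strictly better. Allowing growing numbers of clusters, and under a mild additional growth and nondegeneracy condition, we also widen the known range of tuning parameters for local optimality. The new range has exact asymptotic endpoints when the data are identically distributed within biclusters.

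*AMS 2020 subject classifications:* primary 62H30, 62R10

*Keywords:* Biclustering, Functional data, Global minimizer, Oracle property, Penalized fusion

## 1. Introduction

Time-course studies in biomedicine often record a short noisy curve for every pair of a sample and a covariate. Biclustering summarizes such data by grouping both the samples and the covariates. Fang et al. [6] proposed expanding each curve in a spline basis and placing concave penalties on all differences between rows and between columns. Their main theorem states that the oracle estimator, which knows the true clusters, is a local minimizer with probability tending to one. The method, however, is defined by minimizing the objective, and that theorem does not say what the minimizer is.

Local guarantees of this kind go back to Ma and Huang [7] for one-way fusion; see [17] for a doubly fused panel model. Stokell et al. [13] observed that the separation required in [7] lies below the minimax bound for recovery. They proved a global result for a different penalty, placed on ordered scalar coefficients. Wu et al. [18] obtained clustering consistency for a one-way $L_0$-constrained criterion.

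For convex one-way fusion, recovery conditions and population limits are given in [5,9,14]. Convex and biconvex biclustering are studied in [2,3,11], with guarantees in the form of error bounds. Cai et al. [1] recently proved consistency for fusing the centers of a fitted Gaussian latent block model. To our knowledge, the global minimizer of a concave objective that fuses both rows and columns has not been characterized.

In this article, we characterize it when the numbers of clusters are fixed, the two dimensions are comparable, and the data are identically distributed within biclusters. Theorem 1 reduces the minimization asymptotically to a finite problem. Theorem 2, the main result, replaces "a local minimizer" in [6] by "the unique global minimizer", under a condition that is necessary and sufficient apart from ties. The condition reflects an effect specific to two-way fusion: noise can be interpolated on a positive fraction of the array only by breaking up rows and columns together. Theorem 3 returns to local optimality, with growing numbers of clusters and general dimensions. Under one additional regularity condition, it weakens the tuning and separation requirements of [6].

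Section 2 gives the setting and the results, Section 3 works out examples, and Section 4 discusses limitations. All proofs are in Appendix A.

## 2. Methods

### 2.1. Data and model settings

The $N$ samples (rows) form clusters $\mathcal G_1,\dots,\mathcal G_{K_r}$ of sizes $N_k$. The $q$ covariates (columns) form clusters $\mathcal H_1,\dots,\mathcal H_{K_c}$ of sizes $q_l$. Put $M_{kl}=N_kq_l$, $\Lambda=\log(Nq)$ and $\omega=(N/q)^{1/2}$. For a cell $(i,j)\in\mathcal G_k\times\mathcal H_l$, we observe
$$Y_{ijm}=g_{kl}(t_{ijm})+\epsilon_{ijm},\qquad t_{ijm}\in[0,1],\quad m=1,\dots,n_{ij}.$$
Write $Y_{ij},t_{ij},\epsilon_{ij}$ for the corresponding vectors.

Let $U_p(t)$ be $p^{1/2}$ times the vector of $p$ normalized B-splines of fixed order $d$ on equally spaced knots. Let $U_{ij}$ have rows $U_p(t_{ijm})^\top$. For an array $\beta=(\beta_{ij})$ with entries in $\mathbb R^p$, set
$$Q(\beta)=\frac12\sum_{i,j}\big(\|Y_{ij}-U_{ij}\beta_{ij}\|^2+\gamma_1\beta_{ij}^\top D\beta_{ij}\big),$$
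where $D$ is the second-difference penalty matrix, so that $0\preceq D\preceq16I$. The norm $\|\cdot\|$ is Euclidean for vectors and arrays.

### 2.2. Biclustering via penalized fusion

With $\beta_{i\cdot}$ and $\beta_{\cdot j}$ denoting rows and columns, the objective of [6] is
$$L(\beta)=Q(\beta)+\sum_{i<i'}p_\tau(\|\beta_{i\cdot}-\beta_{i'\cdot}\|,\gamma_2)+\sum_{j<j'}p_\tau(\|\beta_{\cdot j}-\beta_{\cdot j'}\|,\omega\gamma_2).$$
Let $\mathcal M$ be the space of arrays that are constant on each bicluster. The oracle estimator $\hat\beta^{or}$ minimizes $Q$ over $\mathcal M$, and $\hat\alpha_{kl}$ is its value on bicluster $(k,l)$.

Let $b$ be the smallest $L^2$ distance between the mean functions of two different biclusters. Theorem 2 of [6] gives local optimality of $\hat\beta^{or}$ when
$$\frac{(pq)^{1/2}\Lambda}{\min(N_{\min},q_{\min})}\ll\gamma_2\ll b\min\{q_{\min}^{1/2},\ \omega^{-1}N_{\min}^{1/2}\}.\tag{1}$$

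### 2.3. Computation

The following rule recovers the clusters without minimizing $L$. It adapts the comparison through third rows used in [19]. Put $X_{ij}=n_{ij}^{-1}U_{ij}^\top Y_{ij}$.

**Proposition 1.** *Assume (C1)–(C8) below, and that $\Lambda\sum_l\|g_{kl}-g_{k'l}\|^2\to\infty$ for all $k\ne k'$. With probability tending to one, rows $i\ne i'$ share a cluster if and only if*
$$\max_{i''\ne i,i'}|\langle X_{i\cdot}-X_{i'\cdot},X_{i''\cdot}\rangle|\le q/\Lambda .$$
*The analogous statement holds for columns.*

The separation needed here holds in the setting of Theorem 2(i) below. There, this rule and one linear fit per bicluster compute the global minimizer in polynomial time, with probability tending to one.

### 2.4. Statistical properties

Put $\xi_{ij}=U_{ij}^\top\epsilon_{ij}$. For functions, $\|\cdot\|$ is the $L^2(f_T)$ norm, with $f_T$ as in (C2). Limits are taken as $N,q\to\infty$.

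**(C1)** The $g_{kl}$ lie in a fixed Hölder ball of order $\kappa\in(1.5,d]$, and $M_{\max}^{1/(2\kappa)}\ll p\ll M_{\min}^{1/3}$.

**(C2)** The triples $(n_{ij},t_{ij},\epsilon_{ij})$ are independent. Given $n_{ij}$, each $t_{ijm}$ has a fixed density $f_T$ that is bounded away from zero and infinity.

**(C3)** $1\le n_{ij}\le n_0$ for a constant $n_0$.

**(C4)** $p_\tau(t,\gamma)=\gamma^2\phi(t/\gamma)$. Here $\phi$ is concave, $\phi(0)=0$, $\phi'(0+)=1$, and $\phi$ is strictly increasing on $[0,a]$ and constant on $[a,\infty)$.

**(C5)** Given $(n_{ij},t_{ij})$, the vector $\epsilon_{ij}$ has mean zero and $E\exp(c_1\|\epsilon_{ij}\|)\le c_2$, for constants $c_1,c_2>0$.

**(C6)** $\Lambda^5\ll\min(p,N_{\min},q_{\min})$, $\gamma_1^2M_{\max}\ll p$, and $E\|\xi_{ij}\|^2\ge c_3p$ for a constant $c_3>0$.

**(C7)** The triples in (C2) are identically distributed within each bicluster.

**(C8)** $K_r$ and $K_c$ are fixed, $N/q\to\varrho\in(0,\infty)$, $N_k/N\to\mu_k>0$ and $q_l/q\to\nu_l>0$. Each $g_{kl}$ converges uniformly to some $g^0_{kl}$. The laws in (C7) are fixed, and the times within a cell are almost surely distinct.

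Conditions (C1)–(C5) follow [6], with the conditioning made explicit and the penalty written in scale form. Both MCP and SCAD satisfy (C4). Errors may be correlated within a curve. The last part of (C6) holds if the conditional error covariances have eigenvalues bounded away from zero. Under (C7), write $\bar n_{kl}=En_{ij}$ and $\sigma^2_{kl}=E\|\epsilon_{ij}\|^2$.

A *configuration* $\pi=(\mathcal A,\mathcal B)$ consists of a family $\mathcal A$ of disjoint nonempty subsets of $\{1,\dots,K_r\}$ and such a family $\mathcal B$ for $\{1,\dots,K_c\}$. Either family may be empty. Clusters in the same member are merged. The uncovered indices, forming sets $S$ and $T$, are *dissolved*: their rows or columns are left unfused. The true configuration $\pi_0$ consists of all singletons.

Let $\mathcal A^+$ and $\mathcal B^+$ be obtained by adding the singletons of $S$ and $T$. Write $\mu(A)=\sum_{k\in A}\mu_k$ and $\nu(B)=\sum_{l\in B}\nu_l$. Define
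$$V(\pi)=\sum_{A\in\mathcal A^+}\sum_{B\in\mathcal B^+}\min_f\sum_{k\in A,\,l\in B}\mu_k\nu_l\bar n_{kl}\|g^0_{kl}-f\|^2,$$
$$F_h(\pi)=V(\pi)+\sum_{(k,l)\notin S\times T}\mu_k\nu_l\sigma^2_{kl}+\varrho h\Big\{1-\sum_{A\in\mathcal A}\mu(A)^2\Big\}+h\Big\{1-\sum_{B\in\mathcal B}\nu(B)^2\Big\}.$$
The four terms are the bias from merging, the noise that is not interpolated, and the two penalties.

**Theorem 1.** *Assume (C1)–(C8) and $\phi(a)\gamma_2^2\to h\in[0,\infty)$. Then*
$$\frac{2}{Nq}\inf_\beta L(\beta)\to\min_\pi F_h(\pi)\quad\text{in probability}.$$
*Suppose further that $h>0$, that $F_h$ has a unique minimizer $(\mathcal A^*,\mathcal B^*)$, and that $L(\beta)\le\inf L+o_P(Nq)$. Then, for all but $o_P(N^2)$ pairs of rows, $\|\beta_{i\cdot}-\beta_{i'\cdot}\|<a\gamma_2$ if and only if their cluster indices lie in a common member of $\mathcal A^*$. The same holds for columns, with $a\omega\gamma_2$ and $\mathcal B^*$.*

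At the true configuration, this approximate description becomes exact.

**Theorem 2.** *Assume (C1)–(C8) and $\phi(a)\gamma_2^2\to h\in[0,\infty]$.*

*(i) If $h<\infty$ and $\pi_0$ is the only minimizer of $F_h$, then*
$$P(\hat\beta^{or}\text{ is the unique global minimizer of }L)\to1.$$

*(ii) If $h<\infty$ and $\pi_0$ does not minimize $F_h$, or if $h=\infty$ and $K_rK_c>1$, then*
$$P(\hat\beta^{or}\text{ is a global minimizer of }L)\to0.$$

Since $F_h$ is affine in $h$, the values covered by (i) form an open interval, possibly empty. To bound it, put $d_r=\min_{k\ne k'}\sum_l\nu_l\|g^0_{kl}-g^0_{k'l}\|^2$ and define $d_c$ analogously. Empty minima are infinite.

**Corollary 1.** *Assume (C1)–(C8). If $d_r=0$ or $d_c=0$, the conclusion of Theorem 2(ii) holds for every sequence $\gamma_2$. If $\bar n_{kl}\equiv\bar n$ and $\sigma^2_{kl}\equiv\sigma^2$, then Theorem 2(i) applies when*
$$\frac{\sigma^2}{\varrho\mu_{\min}+\nu_{\min}}<h<\frac{\bar n}{4}\min\Big(\frac{d_r}{\varrho},d_c\Big),\tag{2}$$
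*and Theorem 2(ii) applies when $h<\sigma^2/(\varrho\sum_k\mu_k^2+\sum_l\nu_l^2)$.*

The two lower thresholds coincide for equal cluster proportions. Only the row and column profiles need to differ, so $b=0$ is allowed.

We now turn to local optimality, without (C8). Let $s^2_{kl}$ be the maximum of $E\|\xi_{ij}\|^2$ over bicluster $(k,l)$. For $\theta\in[0,1]^{K_r\times K_c}$, put
$$R_k(\theta)=\frac{2}{N_k^2}\sum_ls_{kl}^2(1+q_l\theta_{kl}^2),\qquad R'_l(\theta)=\frac{2}{\omega^2q_l^2}\sum_ks_{kl}^2\{1+N_k(1-\theta_{kl})^2\}.$$
Let $\alpha^*_{kl}$ be the spline coefficients of $g_{kl}$ in (A.1) below. With sums over bicluster $(k,l)$, define
$$G_{kl}=\sum EU_{ij}^\top U_{ij},\qquad \zeta_{kl}=G_{kl}^{-1}\sum\xi_{ij},\qquad v_{kl}=E\|\zeta_{kl}\|^2.$$
Set $\Gamma_{kl,k'l'}=\|\alpha^*_{kl}-\alpha^*_{k'l'}\|^2+v_{kl}+v_{k'l'}$ and
$$\gamma_-^2=\min_\theta\max_{k,l}\max\{R_k(\theta),R'_l(\theta)\},\qquad
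\gamma_+^2=\frac1{a^2}\min\Big\{\min_{k\ne k'}\sum_lq_l\Gamma_{kl,k'l},\ \min_{l\ne l'}\sum_k\frac{N_k}{\omega^2}\Gamma_{kl,kl'}\Big\}.$$

**Theorem 3.** *Assume (C1)–(C6) and fix $\varepsilon>0$. With probability tending to one, the following hold for all $\gamma_2>0$. The oracle estimator is a strict local minimizer of $L$ if $(1+\varepsilon)\gamma_-\le\gamma_2\le(1-\varepsilon)\gamma_+$. It is not a local minimizer if $\gamma_2\ge(1+\varepsilon)\gamma_+$, nor, under (C7), if $\gamma_2\le(1-\varepsilon)\gamma_-$.*

Taking $\theta\equiv1$ shows that $\gamma_-\le C(pq)^{1/2}/\min(N_{\min},q_{\min})$. Also $v_{kl}\asymp p/M_{kl}\gg p^{-2\kappa}$, which gives $\gamma_+\ge cq^{1/2}b$. Thus, under (C6), the range in Theorem 3 contains (1).

## 3. Examples

**Example 1.** Take $N=q$ and two equal clusters in each direction. Let $g_{11}=g_{22}$ and $g_{12}=g_{21}$ be fixed functions at distance $b_0>0$. Suppose all cells have the same design and error law, with variance $\sigma_0^2$ per measurement. Here $b=0$, so (1) is empty, while (2) reads
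$$\bar n\sigma_0^2<h<\bar nb_0^2/4 .$$
Both endpoints are exact. Below the first, dissolving all clusters beats $\pi_0$. Above the second, merging in both directions beats $\pi_0$. Hence a suitable $\gamma_2$ exists if $b_0>2\sigma_0$, and none exists if $b_0<2\sigma_0$.

**Example 2.** Assume (C1)–(C8), $K_rK_c>1$ and $d_r,d_c>0$. Then $\gamma_-\asymp(p/N)^{1/2}$ and $\gamma_+\asymp N^{1/2}$. The oracle estimator is locally optimal across this wide range, but can be globally optimal only when $\gamma_2\asymp1$.

**Example 3.** Let $N_k\equiv m$, $q_l\equiv n$ and $s_{kl}\equiv s$. By convexity, a constant $\theta$ is optimal, and
$$\gamma_-\sim s(2q)^{1/2}\max\big\{(m+n)^{-1},\ m^{-1}n^{-1/2},\ n^{-1}m^{-1/2}\big\}.$$
For $m\ge n$, this is smaller than the lower bound in (1) by a factor of order $\Lambda\min(m/n,m^{1/2})$. Moreover, $\gamma_+\ge c\{pq/(mn)\}^{1/2}$ whatever the mean functions. If $m/n\to\infty$, local optimality is therefore possible even when all the $g_{kl}$ are equal.

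## 4. Discussion

Under (C1)–(C8), we have determined, apart from ties, when minimizing the objective of [6] returns the oracle estimator. It cannot do so when the separation vanishes. Proposition 1 shows that this is a limitation of the objective, since the clusters can still be recovered at slowly vanishing separation.

Our global results need stronger assumptions than the local theorem of [6]. They do not cover growing numbers of clusters or $N/q\to0,\infty$. We also make no claim about which stationary point the ADMM algorithm of [6] reaches.

## Appendix A. Proofs

Write "whp" for "with probability tending to one". The letters $c,C$ denote positive constants, and all bounds are uniform in the indices. Standard spline theory ([4, Theorem 5.4.2], [12, Corollary 6.21]) provides $\alpha^*_{kl}$ such that
$$p/d\le\|U_p(t)\|^2\le p,\qquad\|U_p^\top\alpha\|\asymp\|\alpha\|,\qquad\sup_t|g_{kl}(t)-U_p(t)^\top\alpha^*_{kl}|\le Cp^{-\kappa}.\tag{A.1}$$
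Hence $EU_{ij}^\top U_{ij}\asymp I$, $\operatorname{Cov}(\xi_{ij})\preceq CI$ and $\|\xi_{ij}\|_{L^r}\le Crp^{1/2}$ for $r\ge1$.

The matrix Bernstein inequality [15] bounds $P(\|\sum Z_j\|_{op}>x)$ by $2p\exp\{-x^2/(2v+2Rx/3)\}$. It applies to independent centered symmetric $p\times p$ matrices with $\|Z_j\|_{op}\le R$ and $\|\sum EZ_j^2\|_{op}\le v$. Thus, whp,
$$\Big\|\sum_{(i,j)\in\mathcal S}(U_{ij}^\top U_{ij}-EU_{ij}^\top U_{ij})\Big\|_{op}\le C\{(|\mathcal S|p\Lambda)^{1/2}+p\Lambda\}\tag{A.2}$$
whenever $\mathcal S$ is a bicluster, or one row or column of a bicluster.

**Lemma 1** ([8, Theorem 4.1]). *For martingale differences $d_j$ in a Hilbert space and $r\ge2$,*
$$\Big\|\max_m\Big\|\sum_{j\le m}d_j\Big\|\Big\|_{L^r}\le Cr^{1/2}\Big\|\Big(\sum_jE_{j-1}\|d_j\|^2\Big)^{1/2}\Big\|_{L^r}+Cr\big\|\max_j\|d_j\|\big\|_{L^r}.$$

We use it with $r$ a multiple of $\Lambda$. Markov's inequality then gives failure probability $O\{(Nq)^{-4}\}$, which suffices for all the union bounds that accompany it.

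**Proof of Proposition 1.** We have $EX_{ij}X_{ij}^\top\preceq CI$. For $i\ne i''$, the product $\langle X_{ij},X_{i''j}\rangle$ therefore has variance at most $Cp$, and its $L^r$ norm is at most $Cpr^2$. Put $x_i=EX_{i\cdot}$. Since $p\ll N^{2/3}$, Lemma 1 gives, whp,
$$|\langle X_{i\cdot},X_{i''\cdot}\rangle-\langle x_i,x_{i''}\rangle|\le C\{(pq\Lambda)^{1/2}+p\Lambda^3\}=o(q/\Lambda).$$
Because $EX_{ij}=\int U_pg_{kl}f_T$, the vector $x_i$ depends only on the cluster of $i$. For rows in different clusters, (A.1) gives $\|x_i-x_{i'}\|^2\gg q/\Lambda$. Taking $i''$ in one of these two clusters gives $|\langle x_i-x_{i'},x_{i''}\rangle|\ge\|x_i-x_{i'}\|^2/2$. □

**Lemma 2.** *Let $z_1,\dots,z_n\in\mathbb R^p$ be independent and centered, with $\operatorname{Cov}(z_j)\preceq CI$ and $\|z_j\|_{L^r}\le Crp^{1/2}$ for all $r\ge1$. Suppose $\Lambda^5\ll\min(n,p)$ and $n\le Nq$, and fix a unit vector $u$. With probability $1-O\{(Nq)^{-4}\}$, both $\sum\|z_j\|^2$ and $\|\sum z_j\|^2$ equal $\sum E\|z_j\|^2+o(np)$, and $u^\top\sum z_j=o\{(np)^{1/2}\}$.*

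**Proof.** Let $S_j=z_1+\dots+z_j$ and $r\asymp\Lambda$. The $L^r$ norm of $\max\|z_j\|$ is at most $C\Lambda p^{1/2}$. By Lemma 1, that of $\max\|S_j\|$ is at most $C(\Lambda np)^{1/2}$.

Apply Lemma 1 to $\|z_j\|^2-E\|z_j\|^2$, to $\langle z_j,S_{j-1}\rangle$ and to $u^\top z_j$. The three sums have $L^r$ norms at most constant multiples of
$$p\{(\Lambda n)^{1/2}+\Lambda^3\},\qquad np(\Lambda p^{-1/2}+\Lambda^{5/2}n^{-1/2}),\qquad(\Lambda n)^{1/2}+\Lambda^2p^{1/2}.$$
Finally, $\|S_n\|^2=\sum\|z_j\|^2+2\sum\langle z_j,S_{j-1}\rangle$. □

**Lemma 3.** *Under (C1)–(C6), the following hold whp.*

*(a) For $\beta\in\mathcal M$ with values $\alpha_{kl}$, $Q(\beta)-Q(\hat\beta^{or})\ge c\sum M_{kl}\|\alpha_{kl}-\hat\alpha_{kl}\|^2$.*

*(b) $\|\hat\alpha_{kl}-\alpha^*_{kl}\|^2\le Cp/M_{kl}$ and $\sup_t|g_{kl}-U_p^\top\hat\alpha_{kl}|\le Cp^{-1/2}$.*

*(c) For distinct biclusters, $\|\hat\alpha_{kl}-\hat\alpha_{k'l'}\|^2=\{1+o(1)\}\Gamma_{kl,k'l'}>0$.*

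**Proof.** Fix a bicluster and drop its indices. By (A.2) and $\gamma_1\to0$, its Hessian $\sum U_{ij}^\top U_{ij}+M\gamma_1D$ is $G+o(M)$ in operator norm. This proves (a).

The normal equations express $\hat\alpha-\alpha^*$ as the inverse Hessian times
$$\sum\xi_{ij}+\sum U_{ij}^\top\{g(t_{ij})-U_{ij}\alpha^*\}-M\gamma_1D\alpha^*.$$
The last two terms have norm at most $CM(p^{-\kappa}+\gamma_1)=o\{(Mp)^{1/2}\}$. Lemma 2 gives $\|\zeta\|^2=\{1+o(1)\}v$, with $v\asymp p/M$. Hence $\hat\alpha-\alpha^*=\zeta+o(v^{1/2})$, and (b) follows from (A.1) and $p^3\ll M$.

For (c), expand the square. The cross terms are $o(\Gamma_{kl,k'l'})$ by the last assertion of Lemma 2, conditioning on $\zeta_{k'l'}$ for the term $\langle\zeta_{kl},\zeta_{k'l'}\rangle$. □

Let $W=-\nabla Q(\hat\beta^{or})$, which is orthogonal to $\mathcal M$. Define a seminorm with kernel $\mathcal M$ by
$$\Omega(\Delta)=\sum_k\sum_{i<i'\in\mathcal G_k}\|\Delta_{i\cdot}-\Delta_{i'\cdot}\|+\omega\sum_l\sum_{j<j'\in\mathcal H_l}\|\Delta_{\cdot j}-\Delta_{\cdot j'}\|.$$
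Put $\hat\gamma_-=\sup_{\Delta\notin\mathcal M}\langle W,\Delta\rangle/\Omega(\Delta)$. Let $\hat\gamma_+$ be the largest $\gamma$ such that, in $\hat\beta^{or}$, rows from different clusters are at least $a\gamma$ apart and columns from different clusters are at least $a\omega\gamma$ apart.

**Lemma 4.** *On the event of Lemma 3, $\hat\beta^{or}$ is a strict local minimizer if $\hat\gamma_-<\gamma_2<\hat\gamma_+$. It is not a local minimizer if $\gamma_2>\hat\gamma_+$ or $\gamma_2<\hat\gamma_-$.*

**Proof.** Write $Q(\hat\beta^{or}+\Delta)-Q(\hat\beta^{or})=-\langle W,\Delta\rangle+Q_2(\Delta)$. The quadratic form $Q_2$ is nonnegative, and positive definite on $\mathcal M$. If $\gamma_2<\hat\gamma_+$, the between-cluster penalties are locally constant. As $\Delta\to0$, the change in $L$ is then at least $\{\gamma_2-\hat\gamma_--o(1)\}\Omega(\Delta)+Q_2(\Delta)$. This proves the first claim.

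If $\gamma_2>\hat\gamma_+$, take $\Delta=-t\hat\beta^{or}$ with $t\downarrow0$. Then $Q$ changes by $O(t^2)$ and no penalty increases. Since $\hat\gamma_+>0$, some penalty decreases linearly in $t$.

Finally, suppose $\gamma_2\le\hat\gamma_+$ and $\gamma_2<\hat\gamma_-$. The between-cluster penalties are at their maximum, so any $\Delta$ with $\langle W,\Delta\rangle>\gamma_2\Omega(\Delta)$ is a descent direction. □

For the global results, let $[\,\cdot\,]$ denote clipping to a fixed interval that contains the ranges of all the $g_{kl}$. For a cell in bicluster $(k,l)$, define the uniformly bounded function
$$r_{ij}(\alpha)=\sigma^2_{kl}+\bar n_{kl}\|g_{kl}-[U_p^\top\alpha]\|^2 .$$
For a row $i$ and a set $H$ of columns, call $(i,H)$ *$\delta$-regular* if
$$\sum_{j\in H}\|Y_{ij}-U_{ij}\alpha\|^2\ge\sum_{j\in H}r_{ij}(\alpha)-\delta q\quad\text{for all }\alpha\in\mathbb R^p.$$

**Lemma 5.** *Assume (C1)–(C8). For each $\delta>0$ there is $\delta'>0$ such that the following hold whp, together with their transposes.*

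*(a) For every $H$, the pair $(i,H)$ is $\delta$-regular for all but at most $\delta N$ rows $i$.*

*(b) For all $i$ and $l$, the pair $(i,H)$ is $\delta$-regular whenever $H\subset\mathcal H_l$ and $|\mathcal H_l\setminus H|\le\delta'q$.*

**Proof.** Fix $(i,H)$. Choose a constant $c_\delta$, at least the level used in $[\,\cdot\,]$, such that $4E\sum_mY_{ijm}^21\{|Y_{ijm}|>c_\delta\}\le\delta/2$. Let $\ell_j(\alpha)$ be the squared loss of cell $(i,j)$ after clipping both observations and fitted values to $[-c_\delta,c_\delta]$. Then
$$0\le\ell_j(\alpha)\le\min\{\|Y_{ij}-U_{ij}\alpha\|^2,\,4n_0c_\delta^2\},\qquad E\ell_j(\alpha)\ge r_{ij}(\alpha)-\delta/2.$$

The clipped splines form a VC-subgraph class of index at most $p+2$, with $L^2$ covering numbers at most $(Cc_\delta/\varepsilon)^{Cp}$ [16, Section 2.6]. Symmetrization, contraction for each of the at most $n_0$ measurements, and the entropy integral give
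$$E\sup_\alpha\sum_{j\in H}\{E\ell_j(\alpha)-\ell_j(\alpha)\}\le C_\delta(pq)^{1/2}=o(q).$$
By the bounded differences inequality, $(i,H)$ is irregular with probability at most $e^{-c'q}$, where $c'=c'(\delta)>0$.

Rows are independent, so (a) fails with probability at most $2^{q+N}e^{-c'\delta Nq}\to0$. For small $\delta'$, there are at most $e^{c'q/2}$ pairs in (b), and a union bound applies. □

**Proof of Theorem 1.** *Upper bound.* Fix $\pi$. On each tile $A\times B$ outside $S\times T$, use the mean of the $\alpha^*_{kl}$ with weights $\mu_k\nu_l\bar n_{kl}$.

In a cell belonging to $S\times T$, the rows of $U_{ij}$ have disjoint supports with probability tending to one. When they do, interpolate $Y_{ij}$ with $\|\beta_{ij}\|^2\le d\|Y_{ij}\|^2/p$. Otherwise set $\beta_{ij}=0$. These cells contribute $o_P(Nq)$ to $Q$.

Rows in a common member of $\mathcal A$ are identical, and every other pair of rows costs at most $\phi(a)\gamma_2^2$. For columns, the corresponding cost is $\phi(a)\omega^2\gamma_2^2$. The law of large numbers gives
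$$2\inf L/(Nq)\le F_h(\pi)+o_P(1).\tag{A.3}$$
This settles $h=0$, since $\min F_0=0$.

Now let $h>0$ and fix $\eta\in(0,1)$. The rest of the argument holds whp simultaneously for all $\beta$ with $L(\beta)\le(1+\max_\pi F_h(\pi))Nq$. Constants depend on $\eta$ only where indicated.

*Step 1: grouping.* Put $r=a\gamma_2$. Call two rows *close* if their distance is less than $r$. Call a row *heavy* if it is close to at least $\eta N$ rows, and *light* otherwise. Join heavy rows at distance less than $2r$, and call the connected components *groups*.

A maximal $2r$-separated set of heavy rows has at most $1/\eta$ elements, because the open balls of radius $r$ around them are disjoint. Every heavy row is within $2r$ of one of these elements. Hence there are at most $1/\eta$ groups, each of diameter at most $6r/\eta$. Treat the columns in the same way, with radius $\omega r$.

*Step 2: the loss.* Obtain $\beta'$ by averaging $\beta$ over each row group and then over each column group. Averaging is a contraction, so $\|\beta-\beta'\|^2\le C_\eta N$. Consequently,
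$$\sum_{i,j}\|U_{ij}(\beta_{ij}-\beta'_{ij})\|^2\le C_\eta pN=o(Nq).$$
Replacing $\beta$ by $\beta'$ therefore changes the residual sum of squares by $o(Nq)$.

Let $\mathcal O$ be the set of cells whose row or column is heavy. It splits into segments on which $\beta'$ is constant: a row times a column group, or a row group times a light column. Apply Lemma 5(a) with $\delta=\eta^2$ to each of the at most $2/\eta$ groups. This gives
$$2Q(\beta)\ge\sum_{(i,j)\in\mathcal O}r_{ij}(\beta'_{ij})-C\eta Nq.\tag{A.4}$$

*Step 3: rounding.* We use randomized rounding, a standard device in combinatorial optimization [10]. Independently draw $I_k,I_k'$ uniformly from $\mathcal G_k$ and $J_l$ uniformly from $\mathcal H_l$. Write $P_*,E_*$ for this auxiliary randomness.

Define a random configuration $\pi$ as follows. Dissolve $k$ if $I_k$ is light, and merge $k$ with $k'$ if $I_k$ and $I_{k'}$ share a group. Do the same for columns. Then $\beta'_{I_kJ_l}$ is constant on each tile of $\pi$, and tiles inside $S\times T$ contribute zero to $V$. Hence
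$$\frac1{Nq}\sum_{\mathcal O}r_{ij}(\beta'_{ij})\ge E_*\Big\{V(\pi)+\sum_{(k,l)\notin S\times T}\mu_k\nu_l\sigma_{kl}^2\Big\}-o(1).\tag{A.5}$$

Let $\mathcal P$ be the set of ordered pairs of rows that share a group, and $\mathcal N$ the set of ordered close pairs. Every pair in $\mathcal N\setminus\mathcal P$ contains a light row, so $|\mathcal N\setminus\mathcal P|\le2\eta N^2$. Put
$$x_k=P_*(I_k\text{ is heavy})-P_*\{(I_k,I_k')\in\mathcal P\}\ge0.$$
Then
$$|\mathcal P|/N^2=E_*\sum_{A\in\mathcal A}\mu(A)^2-\sum_k\mu_k^2x_k+o(1).$$

Each of the $(N^2-|\mathcal N|)/2$ unordered pairs that are not close costs $\phi(a)\gamma_2^2$. Put $Z_r=\sum_k\mu_k^2x_k+|\mathcal P\setminus\mathcal N|/N^2$, and define $Z_c$ likewise for columns. Combining the penalties with (A.4) and (A.5) yields
$$2L(\beta)/(Nq)\ge E_*F_h(\pi)+\varrho hZ_r+hZ_c-C\eta.\tag{A.6}$$
Since $\eta$ is arbitrary, (A.3) and (A.6) prove the limit.

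Suppose the minimizer $\pi^*$ is unique and $2L(\beta)/(Nq)\le F_h(\pi^*)+\eta$. There are finitely many configurations, so (A.6) gives
$$P_*(\pi\ne\pi^*)+Z_r+Z_c\le C\eta.\tag{A.7}$$
Thus $\mathcal P$, and hence $\mathcal N$, differs from the relation defined by $\mathcal A^*$ on at most $C\eta N^2$ pairs. The same holds for columns. □

**Proof of Theorem 2.** Let $P_0$ be the total penalty when all between-cluster pairs pay the maximal cost and all other pairs pay zero. Put $L_0=Q(\hat\beta^{or})+P_0$, so that $L_0\ge L(\hat\beta^{or})$. For finite $h$, Lemma 3(b) and the law of large numbers give $2L_0/(Nq)\to F_h(\pi_0)$ in probability.

For (ii), suppose $\hat\beta^{or}$ is a global minimizer. Lemma 4 forces $\gamma_2\le\hat\gamma_+$, so $L(\hat\beta^{or})=L_0$. For finite $h$, this contradicts (A.3) whp. For $h=\infty$, it contradicts $L(0)=O_P(Nq)$, because $P_0\gg Nq$.

For (i), note that $h>0$, since otherwise dissolving everything would beat $\pi_0$. We show that whp every $\beta$ with $L(\beta)\le L_0$ equals $\hat\beta^{or}$. Fix a small $\delta$, and then $\eta\le\delta^2$ small relative to the $\delta'$ of Lemma 5.

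*Step 1: cores.* Use the groups from the preceding proof. By (A.7) with $\pi^*=\pi_0$, we have $P_*\{(I_k,I'_k)\in\mathcal P\}\ge1-C\eta$. Some group $\mathcal C_k$ therefore contains a fraction at least $1-C\eta$ of $\mathcal G_k$. These groups are distinct, since otherwise $P_*(\pi\ne\pi_0)\ge1/4$.

Call $\mathcal G_k^\circ=\mathcal G_k\cap\mathcal C_k$ the *core* of $\mathcal G_k$, and call rows outside the cores *bad*. Define $\mathcal H_l^\circ$ and bad columns likewise. Let $\tilde\beta\in\mathcal M$ have values $\tilde\alpha_{kl}$ equal to the averages of $\beta$ over $\mathcal G_k^\circ\times\mathcal H_l^\circ$.

For a core row $i$, let $e_i$ be its mean distance to the rows of its core. Define $e'_j$ for core columns in the same way. These numbers are at most $C_\eta$. Put $\mathcal E=\sum e_i+\sum e'_j$. Averaging first over rows and then over columns shows that, on the core cells,
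$$\beta-\tilde\beta=\Delta^{(1)}+\Delta^{(2)},\qquad\|\Delta^{(1)}_{i\cdot}\|\le e_i,\quad\|\Delta^{(2)}_{\cdot j}\|\le e'_j.\tag{A.8}$$

*Step 2: the core averages are accurate.* By Lemma 1 and (A.2), whp every $i\in\mathcal G_k$ satisfies
$$\sum_j\|\epsilon_{ij}\|^2=\{\sigma_k^2+o(1)\}q,\qquad\Big\|\sum_jU_{ij}^\top U_{ij}\Big\|_{op}\le Cq,\tag{A.9}$$
where $\sigma_k^2=\sum_l\nu_l\sigma_{kl}^2$. The transposed bounds also hold.

Rows in different cores are not close, and the same is true of columns. The penalty at $\beta$ is thus at least $P_0-C\eta Nq$, so $Q(\beta)\le Q(\hat\beta^{or})+C\eta Nq$.

Let $u=\max\|\tilde\alpha_{kl}-\hat\alpha_{kl}\|$. By (A.8), replacing $\beta$ by $\tilde\beta$ changes the residual sum of squares on core cells by $o(Nq)$. By (A.9), each bad row or column contributes at most $CN(1+u^2)$ to $Q(\tilde\beta)$. The smoothing term of $Q(\tilde\beta)$ is $o(Nq)(1+u^2)$. Lemma 3(a) now gives
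$$cNqu^2\le Q(\tilde\beta)-Q(\hat\beta^{or})\le C\eta Nq(1+u^2),$$
and hence $u^2\le C\eta$.

By (A.9), each row $i\in\mathcal G_k$ therefore contributes at most $q(\sigma_k^2/2+C\delta)$ to $Q(\tilde\beta)$. Also, every row and column of $\nabla Q(\tilde\beta)$ has norm at most $C(pN)^{1/2}$.

*Step 3: core terms.* We now bound $L(\beta)-Q(\tilde\beta)-P_0$ from below, term by term. By convexity and (A.8), the core cells contribute at least $-C(pN)^{1/2}\mathcal E$. Pairs from different cores pay exactly their share of $P_0$. Pairs within a core are at distance at most $C_\eta$, so by concavity they pay at least $c_\eta$ times their distance. Their total is at least $c_\eta N\mathcal E$, after adjusting $c_\eta$.

*Step 4: bad rows and columns.* Let $i\in\mathcal G_k$ be bad, and let $\alpha_{il}$ be the average of $\beta_{ij}$ over $j\in\mathcal H_l^\circ$. For such $j$,
$$\|Y_{ij}-U_{ij}\beta_{ij}\|^2\ge(1-\delta)\|Y_{ij}-U_{ij}\alpha_{il}\|^2-\delta^{-1}n_0p\|\beta_{ij}-\alpha_{il}\|^2.$$
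Summed over all bad rows and core columns, the subtracted terms are at most $\delta^{-1}n_0p\sum_j(e_j')^2\le C_{\eta,\delta}\,p\,\mathcal E$. We set them aside and apply Lemma 5(b) to the remaining terms. There are two cases.

Suppose first that $i$ lies in none of the groups $\mathcal C_{k'}$. Since $r_{ij}\ge\sigma_{kl}^2$, its loss on the core columns is at least $q(\sigma_k^2/2-C\delta)$. This is within $C\delta q$ of the upper bound on its whole contribution to $Q(\tilde\beta)$. The row is close to fewer than $\eta N$ core rows. Its pairs with core rows therefore pay at least $hN(\mu_k-C\delta)$ more than in $P_0$. The net contribution is at least $q(\varrho h\mu_k-C\delta)$.

Suppose next that $i\in\mathcal C_{k'}$ for some $k'\ne k$. The diameter bound gives $\|\alpha_{il}-\tilde\alpha_{k'l}\|\le C_\eta q^{-1/2}$. Hence $\|[U_p^\top\alpha_{il}]-g_{k'l}\|\le C\delta$, and the loss on the core columns is at least
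$$q\{(\sigma_k^2+d_{kk'})/2-C\delta\},\qquad d_{kk'}=\sum_l\nu_l\bar n_{kl}\|g^0_{kl}-g^0_{k'l}\|^2.$$
The row is close to at most $N_{k'}$ core rows, so its pairs with core rows pay at least $hN(\mu_k-\mu_{k'}-C\delta)$ more than in $P_0$. Let $\pi$ merge only $k$ and $k'$. Choosing $f=g^0_{k'l}$ in $V(\pi)$ gives
$$0<F_h(\pi)-F_h(\pi_0)\le\mu_kd_{kk'}-2\varrho h\mu_k\mu_{k'}.$$
Thus $d_{kk'}/2>\varrho h\mu_{k'}$, and the net contribution is again at least $q(\varrho h\mu_k-C\delta)$.

Pairs of bad rows reduce these bounds by at most $C\eta N$ per bad row. Bad columns are handled symmetrically. A cell in both a bad row and a bad column has nonnegative loss at $\beta$. Its loss at $\tilde\beta$ has been subtracted twice, which preserves the lower bound.

Let $n_b$ be the number of bad rows and columns. For sufficiently small $\delta$, Steps 3 and 4 give
$$0\ge L(\beta)-L_0\ge Q(\tilde\beta)-Q(\hat\beta^{or})+\{c_\eta N-C(pN)^{1/2}-C_{\eta,\delta}\,p\}\mathcal E+cNn_b .$$
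Since $p=o(N)$, we conclude that $n_b=0$ and $\mathcal E=0$. Hence $\beta=\tilde\beta$, and Lemma 3(a) gives $\tilde\beta=\hat\beta^{or}$. □

**Proof of Corollary 1.** For the first claim, pass to a subsequence along which $\phi(a)\gamma_2^2\to h\in[0,\infty]$. If $h=0$, dissolving everything beats $\pi_0$. If $0<h<\infty$, merging two clusters with equal limiting profiles beats $\pi_0$. The case $h=\infty$ is covered by Theorem 2(ii).

For the other claims, put $m_r=\sum_{A\in\mathcal A}\sum_{k<k'\in A}\mu_k\mu_{k'}$ and define $m_c$ likewise. Then
$$F_h(\pi)-F_h(\pi_0)=\{V(\pi)-2\varrho hm_r-2hm_c\}+\Big\{\varrho h\sum_S\mu_k^2+h\sum_T\nu_l^2-\sigma^2\mu(S)\nu(T)\Big\}.$$
Allowing $f$ to depend on $l$ shows that $V\ge\bar nd_rm_r$. Similarly, $V\ge\bar nd_cm_c$. Under (2), the first bracket is therefore positive if any clusters are merged, and it is zero otherwise.

The second bracket is at least $h\{\varrho\mu_{\min}\mu(S)+\nu_{\min}\nu(T)\}-\sigma^2\mu(S)\nu(T)$. Under (2), this is positive unless $S=T=\emptyset$. Dissolving every cluster proves the last claim. □

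**Proof of Theorem 3.** Lemma 3(c) gives $\hat\gamma_+=\{1+o(1)\}\gamma_+$. By Lemma 4, it remains to show that $\hat\gamma_-\le\{1+o(1)\}\gamma_-$, with equality under (C7).

On bicluster $(k,l)$, let $f=g_{kl}-U_p^\top\hat\alpha_{kl}$ and $\rho_{ij}=U_{ij}^\top f(t_{ij})$. Then $W_{ij}=\xi_{ij}+\rho_{ij}-\gamma_1D\hat\alpha_{kl}$. With sums over $j\in\mathcal H_l$, Lemma 3(b) and (A.2) give
$$\sum\|\rho_{ij}\|^2\le Cq_l,\qquad\Big\|\sum\rho_{ij}\Big\|^2\le C(q_l+p\Lambda)\sum\|f(t_{ij})\|^2.$$
If $q_l\le p\Lambda$, use $\sum\|f(t_{ij})\|^2\le Cq_l/p$. Otherwise use $\sum\|f(t_{ij})\|^2\le Cq_l(p^{-2\kappa}+p/M_{kl})\le Cp/N_k$. In both cases, the two displayed quantities are $o(pq_l)$.

For distinct $i,i'\in\mathcal G_k$, put $z_j=W_{ij}-W_{i'j}$, with mean $\bar z$ over $\mathcal H_l$. Lemma 2, applied to $\xi_{ij}-\xi_{i'j}$, now yields whp
$$q_l\|\bar z\|^2\le\{2+o(1)\}s_{kl}^2,\qquad\sum_{j\in\mathcal H_l}\|z_j-\bar z\|^2\le\{2+o(1)\}q_ls_{kl}^2.\tag{A.10}$$
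Both are equalities under (C7), and the transposed statements also hold.

In each bicluster, $W$ has mean zero. Decompose it orthogonally as $W^R+W^C+W^I$, consisting of the row means, the column means and the interaction.

*Upper bound.* Set $X=W^R+\theta_{kl}W^I$ and $Z=W^C+(1-\theta_{kl})W^I$ on bicluster $(k,l)$, so that $W=X+Z$. By (A.10), rows in $\mathcal G_k$ satisfy $\|X_{i\cdot}-X_{i'\cdot}\|^2\le\{1+o(1)\}N_k^2R_k(\theta)$.

Since $\sum_{i\in\mathcal G_k}X_{i\cdot}=0$, the identity behind the usual one-way certificate (see [14]) gives
$$\langle X,\Delta\rangle=\sum_kN_k^{-1}\sum_{i<i'\in\mathcal G_k}\langle X_{i\cdot}-X_{i'\cdot},\Delta_{i\cdot}-\Delta_{i'\cdot}\rangle.$$
Treat $Z$ by columns and choose the minimizing $\theta$. Cauchy–Schwarz gives $\langle W,\Delta\rangle\le\{1+o(1)\}\gamma_-\Omega(\Delta)$.

*Lower bound.* By Hahn–Banach, $W=X+Z$ with $X_{i\cdot}=\sum_{i'\in\mathcal G_k}u_{ii'}$ for $i\in\mathcal G_k$, where $u_{ii'}=-u_{i'i}$ and $\|u_{ii'}\|\le\hat\gamma_-$. The array $Z$ has the analogous column representation, with bound $\omega\hat\gamma_-$. The Laplacian of the complete graph on $\mathcal G_k$ has norm $N_k$, so
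$$\sum_{i\in\mathcal G_k}\|X_{i\cdot}\|^2\le N_k^3\hat\gamma_-^2/2,\qquad\text{and likewise}\qquad\sum_{j\in\mathcal H_l}\|Z_{\cdot j}\|^2\le q_l^3\omega^2\hat\gamma_-^2/2.\tag{A.11}$$

In each bicluster, $X$ has zero column means and $Z$ has zero row means. Hence $X^R=W^R$, $Z^C=W^C$ and $X^I+Z^I=W^I$. Put $\theta_{kl}=\min(1,\|X^I\|/\|W^I\|)$. Then $\|X^I\|\ge\theta_{kl}\|W^I\|$ and $\|Z^I\|\ge(1-\theta_{kl})\|W^I\|$.

Under (C7), summing (A.10) over pairs shows that $\|W^R\|^2$, $\|W^C\|^2$ and $\|W^I\|^2$ are $\{1+o(1)\}s_{kl}^2$ times $N_k$, $q_l$ and $N_kq_l$, respectively. Substitution into (A.11) bounds every $R_k(\theta)$ and $R'_l(\theta)$ by $\{1+o(1)\}\hat\gamma_-^2$. Therefore $\gamma_-\le\{1+o(1)\}\hat\gamma_-$. □
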